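\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\norm[1]{\|#1\|}
\newcommand\ip[2]{\langle #1,#2\rangle}
\title{Worst-Case Step Counts for\\ Generalized Mode and Ridge Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modes and ridges of a generalized density are estimated by running the weighted mean shift, or its subspace constrained version, on marked data. We study how long these algorithms can run with a Gaussian kernel, positive marks and exact arithmetic, when they stop at the first step of length at most $\epsilon$ bandwidths. For every fixed dimension $d$ and tolerance $\epsilon$, the worst-case number of weighted mean shift steps on $n$ observations is of exact order $n^{\lceil d/2\rceil}$. The upper bound holds for all locations, positive marks, bandwidths and starting points. The lower bound is attained by a path that starts at an observation, although with equal marks such a path stops within $O(\log n)$ steps. For the ridge algorithm there is no bound in terms of $n$, $d$ and $\epsilon$: three marked points in the plane give arbitrarily long runs.
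\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be marked data, with locations $X_i\in\R^d$ and marks $Y_i>0$. A mark might be the mass of a galaxy or the precision of a measurement. Chen, Genovese and Wasserman \cite{CGW} estimate the \emph{generalized density} of such data by
\begin{equation}
\widehat f_n(x)=\frac{1}{nh^d}\sum_{i=1}^n Y_iK\left(\frac{x-X_i}{h}\right),
\end{equation}
with a Gaussian kernel $K$ and a bandwidth $h$. They give rates of convergence for the modes and ridges of $\widehat f_n$. To compute these sets they appeal to the efficiency of the mean shift algorithm \cite{FH,Cheng,CM}, and put the marks into that algorithm and into its subspace constrained version \cite{OE}.

This paper asks how strong a guarantee of efficiency the two weighted algorithms can have. We stop an algorithm at its first step of length at most $\epsilon h$. With equal marks, a mean shift path from an observation stops within $O(\epsilon^{-2}\log n)$ steps in any dimension. With unequal marks the same argument gives a bound that grows with the ratios of the marks, so it does not show that the worst case is even finite. Our two main findings are as follows.
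\begin{itemize}
\item[1.] \emph{Modes.} For fixed $d$ and $\epsilon$, the worst-case number of weighted mean shift steps is $\Theta(n^{\lceil d/2\rceil})$. More precisely, for all $n\ge5d$ it lies between $\frac15(n/2d)^{\lceil d/2\rceil}$ and $(1+\epsilon^{-2})(Cn/d)^{\lceil d/2\rceil}$, where $C$ is an absolute constant.
\item[2.] \emph{Ridges.} For the weighted subspace constrained mean shift, the supremum of the number of steps is infinite, already for $n=3$ and $d=2$.
\end{itemize}
These are statements about specially placed data in exact arithmetic. They do not describe typical samples, and we do not claim that the dependence on $\epsilon$ is sharp.

The convergence of both algorithms on a fixed data set has been studied at length. For the Gaussian mean shift, \cite{CP} gives a local linear rate, and \cite{YT1,YT2} prove convergence and rates from the \L ojasiewicz inequality. For the subspace constrained algorithm see \cite{ZC,Qiao}. The constants in such rates depend on the function being climbed. Worst-case counts in terms of the number of points are a classical topic for $k$-means \cite{AV,Vattani}. To our knowledge, the worst-case order for the Gaussian mean shift has not been determined before.

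Both bounds for modes compare a smooth iteration with a polyhedral one, as \cite{ABGJ,ADLNV} do for interior point methods. The lower bound uses a polyhedron with few facets whose projection approximates a parabola. Such polyhedra are known. Bach, Disser, Huiberts and Mosis \cite{BDHM} build one from the deformed products of \cite{AZ} in order to slow down the active-set method, and the folding idea appears in \cite{BN,Yarotsky}. Our Lemma~\ref{lem:fold} is a version of these constructions. What we add is a way to make the mean shift follow it. The upper bound uses the random perturbation behind the Gumbel-max trick \cite{HJ}, together with an identity modeled on the sampling lemma of \cite{GW}.

\section{Methods}

\subsection{Weighted Mean Shift}

We begin by recalling the two algorithms of \cite{CGW}. Put
\begin{equation}
F(x)=\log\sum_{i=1}^nY_ie^{-\norm{x-X_i}^2/2h^2},\qquad
\pi_i(x)=Y_ie^{-\norm{x-X_i}^2/2h^2-F(x)}.
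\end{equation}
Then $F$ differs from $\log\widehat f_n$ by a constant, and $\pi(x)$ is a probability vector. The weighted mean shift is
\begin{equation}
\boxed{x\longleftarrow T(x)=\sum_{i=1}^n\pi_i(x)X_i.}
\end{equation}
A \emph{path} is a sequence $x_0,x_1,\ldots$ with $x_{t+1}=T(x_t)$. Step $t$ is \emph{long} if $\norm{x_{t+1}-x_t}>\epsilon h$.

Jensen's inequality gives
$$
F(x+u)-F(x)=\log\sum_i\pi_i(x)e^{(2\ip{u}{X_i-x}-\norm u^2)/2h^2}\ge\frac{2\ip{u}{T(x)-x}-\norm u^2}{2h^2}.
$$
Taking $u=T(x)-x$ yields the familiar ascent property \cite{CM,CP},
\begin{equation}
F(T(x))\ge F(x)+\frac{\norm{T(x)-x}^2}{2h^2}.
\label{eq:ascent}
\end{equation}
Since $F(X_i)\ge\log Y_i$ and $F\le\log\sum_jY_j$, the path from $X_i$ has at most
\begin{equation}
\frac{2}{\epsilon^2}\log\frac{\sum_jY_j}{Y_i}
\label{eq:easy}
\end{equation}
long steps. For equal marks this is $2\epsilon^{-2}\log n$.

\subsection{Weighted Subspace Constrained Mean Shift}

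The Hessian of $\widehat f_n$ at $x$ is a positive multiple of $\Sigma(x)-h^2\mathbf I_d$, where
\begin{equation}
\Sigma(x)=\sum_{i=1}^n\pi_i(x)(X_i-x)(X_i-x)^T.
\end{equation}
Suppose that the largest eigenvalue of $\Sigma(x)$ is simple, with unit eigenvector $v_1(x)$. The ridge algorithm removes the component of the shift along $v_1(x)$:
\begin{equation}
\boxed{x\longleftarrow T_R(x)=x+\left(\mathbf I_d-v_1(x)v_1(x)^T\right)(T(x)-x).}
\end{equation}
Paths and long steps of $T_R$ are defined in the same way as for $T$.

\section{Worst-Case Analysis}

Let $N(n,d,\epsilon)$ be the supremum of the number of long steps on a path of $T$. The supremum is over all $n$ locations in $\R^d$, all positive marks, all bandwidths and all starting points. Our upper bound counts every long step of the infinite path. Our lower bounds count only consecutive long steps at its start. Both therefore apply to the number of steps made before the algorithm stops.

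\textbf{General Assumptions.}
\begin{itemize}
\item[(K)] The kernel is Gaussian and the updates are computed exactly.
\item[(Y)] All marks are positive.
\end{itemize}
These assumptions are in force throughout. No sampling model is needed. A common factor in the marks has no effect on $T$ or $T_R$, so the boundedness of the marks assumed in \cite{CGW} is no restriction here.

Assumption (Y) cannot be dropped. Take $h=1$, $r>0$, and the locations $-1,0,1$ with marks $-\sqrt e$, $2\cosh r+2r^{-1}\sinh r$ and $-\sqrt e$. The same update formula then gives $T(\pm r)=\mp r$, and the path from $r$ cycles forever.

\subsection{Upper Bound for Mode Finding}

\begin{thm}
\label{thm:upper}
Assume (K) and (Y). Let $n>d\ge1$, $k=\lceil d/2\rceil$ and $\epsilon>0$. Then
$$
N(n,d,\epsilon)\le1+B\left(6+\frac{8L}{\epsilon^2}\right),
$$
where $B=\min\{2^n,\,2^{d+2}(en/k)^k\}$ and $L=(12d+1)\log(4d+8)$.
\end{thm}
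The complete proof is in Appendix~\ref{app:upper}.

{\sc Proof Outline.}
Divide each mark by an independent exponential variable, and form the weighted Delaunay triangulation of the perturbed data. It has at most $B$ faces, and we attach a real number to each of them. The path itself is not perturbed. We show that for each $t$, with probability at least $1/2$, one of these numbers lies in $[F(x_t)-L,\,F(x_{t+2})+L]$. By \eqref{eq:ascent}, one number can serve at most $3+4L/\epsilon^2$ long steps. Taking expectations gives the bound. $\Box$

The perturbation is what makes the order exact. Replacing the sum in $F$ by its largest term can cost $\log n$. After the perturbation, the cost at any given point is, with good probability, bounded in terms of $d$ alone.

\subsection{Lower Bound for Mode Finding}

Call a starting point \emph{slow} if its path begins with at least $\frac15(n/2d)^{\lceil d/2\rceil}$ consecutive long steps.

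\begin{thm}
\label{thm:lower}
Assume (K). Let $d\ge1$, $n\ge5d$ and $\epsilon,h>0$.
\begin{itemize}
\item[(a)] There are $n$ observations in $\R^d$ with marks in $(0,1]$ for which $X_1$ is slow and the set of slow points contains balls of every radius. If $d\ge2$, we can take $Y_2=\cdots=Y_n=1$.
\item[(b)] If $d\ge2$, there are also $n$ observations with all marks equal for which some point of $\R^d$ is slow.
\end{itemize}
\end{thm}
The complete proof is in Appendix~\ref{app:lower}.

{\sc Proof Outline.}
The map $T$ is the gradient of a convex function. If the data are stretched strongly in all coordinates but the first, then $T$ has paths that imitate $s\mapsto\phi'(s)$, where $\phi$ is the minimum of the convex function over the stretched coordinates. With $k(m+1)$ observations in $\R^{2k-1}$, we make $\phi$ follow a tilted parabola over an interval of length $\lambda m^k$, where $\lambda>\epsilon$ and lengths are in bandwidths. Each step then advances by between $\lambda$ and $3\lambda$, up to an arbitrarily small error. $\Box$

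By \eqref{eq:easy}, the mark $Y_1$ in part (a) must be exponentially small in the number of steps, relative to the total mark. The two theorems match.

\begin{cor}
\label{cor:order}
Assume (K) and (Y). There is an absolute constant $C$ such that for all $d\ge1$, $n\ge5d$ and $\epsilon>0$,
$$
\frac15\left(\frac{n}{2d}\right)^{\lceil d/2\rceil}\le N(n,d,\epsilon)\le\left(1+\frac1{\epsilon^2}\right)\left(\frac{Cn}{d}\right)^{\lceil d/2\rceil}.
$$
For $d\ge2$ the same bounds hold for the unweighted mean shift with an arbitrary starting point.
\end{cor}

{\sc Proof.}
Since $d\le2k$, we have $B\le4(8en/d)^k$, and $L\le C_0^k$ for an absolute constant $C_0$. Now apply Theorems~\ref{thm:upper} and \ref{thm:lower}. $\Box$

\subsection{Ridge Finding}

Theorem~\ref{thm:upper} has no counterpart for ridges.

\begin{thm}
\label{thm:ridge}
Assume (K). Take the locations $(0,1)$, $(1,2)$, $(-1,2)$ in $\R^2$, with marks $e^{-2/h^2}$, $1$, $1$. For every $\epsilon>0$ there are $c,h_0>0$ such that, for all $h\le h_0$, some path of $T_R$ begins with at least $\lfloor c/h\rfloor$ consecutive long steps. The largest eigenvalue of the Hessian is simple at each of these steps.
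\end{thm}
The complete proof is in Appendix~\ref{app:ridge}.

{\sc Proof Outline.}
The first observation has the largest $\pi_i$ in a wedge with apex at the origin. Just inside either side of the wedge, a second observation turns $v_1$ slightly, and the update sends the point across the wedge. The length of this step is very sensitive to the position, so the point can be made to land just inside the other side. Where the wedge has width of order $h$, each crossing changes the width by only $O(h^2)$. $\Box$

The example embeds in $\R^d$ for any $d\ge2$. It can also be made to start at an observation. Add a fourth observation at the starting point and let its mark tend to zero. Because the largest eigenvalue is simple, the finitely many long steps persist by continuity.

\section{Applications}

\subsection{Mode Clustering}

Mode clustering runs the weighted mean shift from every observation. For fixed $d$ and $\epsilon$, the worst-case total number of updates is
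$$
\Theta\left(n^{\lceil d/2\rceil+1}\right),
$$
whereas \eqref{eq:easy} gives $O(n\log n)$ for equal marks. The upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower}(a) with $\lceil n/2\rceil$ observations, and put the others in a ball of slow points. If their marks are small enough, all of them remain slow by continuity. The ball can be as large as we like, so these other observations can be a translate of any given point cloud.

The astronomical examples in \cite{CGW} are planar, and there a single run takes $O(n)$ steps whatever the positive marks are. For a three-dimensional catalog the worst case of a single run is quadratic.

\subsection{A Safeguarded Update}

A small change in the algorithm removes the dependence on $d$. Let $i(x)$ be an index that maximizes $\pi_i(x)$. While $\norm{T(x)-x}>\epsilon h$, move to $X_{i(x)}$ if $\log Y_{i(x)}>F(T(x))$, and move to $T(x)$ otherwise. Moves to data points are also used by quick shift \cite{VS}. The new rule may end at a different mode than the original one.

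\begin{proposition}
Assume (K) and (Y). In any dimension and from any starting point, the safeguarded rule stops after at most $2n(1+\epsilon^{-2}\log n)$ moves.
\end{proposition}

{\sc Proof.}
A move from $x$ to $x'$ has $F(x')\ge\max\{F(T(x)),\log Y_{i(x)}\}$. In particular it raises $F$ by at least $\epsilon^2/2$. We also have $F(x)\le\log Y_{i(x)}+\log n$. Suppose that moves with $i(x_t)=i$ are made at the times $t_1<\cdots<t_r$, where $r\ge2$. Then $F(x_{t_2})\ge\log Y_i$ and $F(x_{t_r})\le\log Y_i+\log n$. Hence $(r-2)\epsilon^2/2\le\log n$. Summing over $i$ gives the claim. $\Box$

\section{Conclusion}

For a Gaussian kernel and positive marks, the best possible guarantee for the weighted mean shift at a fixed tolerance and in a fixed dimension is of order $n^{\lceil d/2\rceil}$ steps. The weighted ridge algorithm has no guarantee in terms of $n$, $d$ and $\epsilon$ alone. Two questions remain open: the sharp joint dependence on $n$, $\epsilon$ and the ratios of the marks, and the corresponding counts in floating-point arithmetic.

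\appendix

\section{Proof for Theorem~\ref{thm:upper}}
\label{app:upper}

{\sc Proof.}
Rescale so that $h=1$. After one step, the path lies in the affine hull of the data, where it is a weighted mean shift path in dimension $d'\le d$. If $d'=0$, no later step is long. The quantities $B$ and $L$ are nondecreasing in $d$ for $d<n$. It is therefore enough to assume that the $X_i$ affinely span $\R^d$, and to bound the number of long steps by $B(6+8L/\epsilon^2)$. Put
$$
a=\log(4d+8),\qquad D=2da,\qquad\text{so that}\qquad L=a+6D.
$$
Fix a path $(x_t)$ and write $F_t=F(x_t)$.

{\bf Step 1: A random triangulation.}
Let $E_1,\ldots,E_n$ be independent standard exponential variables. They do not enter the definitions of $F$, $T$ or the path. Put
$$
q_i(x)=\log\frac{Y_i}{E_i}-\frac{\norm{x-X_i}^2}2,\qquad z_i=\frac{\norm{X_i}^2}2-\log\frac{Y_i}{E_i}.
$$
For every $x$,
\begin{equation}
F(x)-q_i(x)=\log\frac{E_i}{\pi_i(x)}=z_i-\ip{x}{X_i}+\frac{\norm x^2}2+F(x).
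\label{eq:heights}
\end{equation}
Call a nonempty set $S\subset\{1,\ldots,n\}$ a \emph{face} if some affine function $g$ satisfies $g(X_i)\le z_i$ for all $i$, with equality for $i\in S$. Nonempty subsets of faces are faces.

An affine dependence among the locations of a face forces the same linear relation among its $z_i$, and this has probability zero. So almost surely every face is affinely independent and has at most $d+1$ elements. We work on this event. The faces then form a regular triangulation of the convex hull of the data \cite{DRS}. In particular, every face is contained in a face with $d+1$ elements, which we call a \emph{cell}. The simplices of the cells cover the convex hull and have disjoint interiors.

If $n=d+1$ there is one cell. Otherwise the cells are distinct facets of the $(d+1)$-dimensional polytope $\mathrm{conv}\{(X_i,z_i)\}$. By the upper bound theorem \cite{McMullen}, a $(d+1)$-dimensional polytope with at most $n$ vertices has at most $2\binom nk$ facets, where $k=\lceil d/2\rceil$. Each cell has $2^{d+1}$ subsets, and $\binom nk\le(en/k)^k$. Hence there are at most $B$ faces.

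For a probability vector $\rho$, put $\bar X_\rho=\sum_i\rho_iX_i$ and $\Phi(\rho)=\max_y\sum_i\rho_iq_i(y)$. Completing the square shows that, for every $x$,
\begin{equation}
\Phi(\rho)=\sum_i\rho_iq_i(x)+\frac{\norm{\bar X_\rho-x}^2}2.
\label{eq:Phi}
\end{equation}
The \emph{value} of a face $S$ is $c_S=\min\{\Phi(\rho):\rho\text{ is supported in }S\}$.

{\bf Step 2: Good points.}
Call $x$ \emph{good} if both of the following hold.
\begin{itemize}
\item[(G1)] $q_i(x)\le F(x)+a$ for all $i$.
\item[(G2)] Some probability vector $\rho$, supported in a face, has $\bar X_\rho=T(x)$ and $\sum_i\rho_iq_i(x)\ge F(x)-a$.
\end{itemize}

\begin{lem}
\label{lem:good}
Each fixed $x$ is good with probability at least $3/4$.
\end{lem}

{\sc Proof.}
Write $\pi_i=\pi_i(x)$. By \eqref{eq:heights}, (G1) fails only if $E_i<\pi_ie^{-a}$ for some $i$. This has probability at most $\sum_i\pi_ie^{-a}=e^{-a}$.

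For (G2), choose a nonrandom point $\xi$ of the convex hull that lies on no hyperplane spanned by data points. Take it so close to $T(x)$ that every simplex spanned by data points that contains $\xi$ also contains $T(x)$. This is possible because these simplices are closed and finite in number. Let $\mathcal J$ be the family of affinely independent index sets of size $d+1$ whose simplex contains $\xi$. Almost surely, exactly one member $J^*$ of $\mathcal J$ is a cell.

For $J\in\mathcal J$, let $g_J$ be the affine function with $g_J(X_i)=\log(E_i/\pi_i)$ for $i\in J$. Put
$$
\theta^J_i=\pi_ie^{g_J(X_i)},\qquad i=1,\ldots,n.
$$
These numbers depend only on $(E_j)_{j\in J}$, and $\theta_i^J=E_i$ for $i\in J$. By \eqref{eq:heights}, the numbers $\log(E_i/\pi_i)$ differ from the $z_i$ by an affine function of $X_i$. Thus $J=J^*$ exactly when $E_i\ge\theta_i^J$ for all $i\notin J$.

Condition on this event and on $(E_j)_{j\in J}$. By lack of memory, each of the $n-d-1$ differences $E_i-\theta_i^J$ with $i\notin J$ is standard exponential. Summing over $J$ gives $\E\sum_i(E_i-\theta_i^{J^*})=n-d-1$. Since $\E\sum_iE_i=n$, we obtain
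\begin{equation}
\E\sum_{i=1}^n\theta_i^{J^*}=d+1.
\end{equation}
Jensen's inequality gives $\sum_i\theta_i^{J^*}\ge\exp g_{J^*}(T(x))$. By Markov's inequality,
$$
\Prob\left(g_{J^*}(T(x))>a\right)\le(d+1)e^{-a}.
$$
Let $\rho$ be the barycentric coordinates of $T(x)$ in the cell $J^*$. By \eqref{eq:heights}, $\sum_i\rho_iq_i(x)=F(x)-g_{J^*}(T(x))$. So (G2) fails with probability at most $(d+1)e^{-a}$. Finally, $(d+2)e^{-a}=1/4$. $\Box$

{\bf Step 3: A gap between face values forces a large increase.}

\begin{lem}
\label{lem:gap}
Let $x$ be good and let $\Lambda,\Delta>0$. Suppose that no face value lies in the open interval $(F(x)-a-\Lambda,\,F(x)+a+\Delta)$. Then
$$
F(T(x))-F(x)\ge\Delta-D\left(\frac{2\Delta}\Lambda+\sqrt{\frac\Delta\Lambda}\right).
$$
\end{lem}

{\sc Proof.}
Put $\ell_i=F(x)+a-q_i(x)$, which is nonnegative by (G1). Put $v(\rho)=\bar X_\rho-x$. Then \eqref{eq:Phi} reads
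$$
\Phi(\rho)=F(x)+a-\ip\ell\rho+\tfrac12\norm{v(\rho)}^2.
$$
Start with the vector $\rho$ in (G2). Its support is a face, $\ip\ell\rho\le2a$, and $v(\rho)=T(x)-x$. We modify $\rho$ repeatedly while keeping the first two properties. Let $S$ be the current support. By hypothesis there are two cases.

\emph{Case 1: $c_S\ge F(x)+a+\Delta$.} Since $\Phi(\rho)\ge c_S$ and $\ip\ell\rho\ge0$, we have $\norm{v(\rho)}\ge\sqrt{2\Delta}$. In this case we stop.

\emph{Case 2: $c_S\le F(x)-a-\Lambda$.} A vector $\rho^*$ that attains $c_S$ satisfies
$$
\ip\ell{\rho^*}\ge2a+\Lambda+\tfrac12\norm{v(\rho^*)}^2.
$$
In particular $\rho^*\ne\rho$. Let $\rho'=\rho+\tau(\rho-\rho^*)$, where $\tau$ is the largest number for which $\rho'\ge0$. Then $0<\tau<\infty$, and $\rho'$ is a probability vector supported in a proper subset of $S$. Moreover,
$$
0\le\ip\ell{\rho'}\le2a-\tau\left(\Lambda+\tfrac12\norm{v(\rho^*)}^2\right).
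$$
Thus $\ip\ell{\rho'}\le2a$ and $\tau\le2a/\Lambda$. Since $\Lambda+b^2/2\ge\sqrt{2\Lambda}\,b$ for all $b$, we also get $\tau\norm{v(\rho^*)}\le2a/\sqrt{2\Lambda}$. Now $v(\rho')=(1+\tau)v(\rho)-\tau v(\rho^*)$, so
$$
\norm{v(\rho')}\le\left(1+\frac{2a}\Lambda\right)\norm{v(\rho)}+\frac{2a}{\sqrt{2\Lambda}}.
$$
Replace $\rho$ by $\rho'$ and repeat.

The support starts with at most $d+1$ elements and is never empty. So Case 1 is reached after at most $d$ replacements. With $r=\sqrt{2\Delta}$ and $\mu=\norm{T(x)-x}$, it follows that
$$
r\le e^{D/\Lambda}\left(\mu+\frac D{\sqrt{2\Lambda}}\right),\qquad\text{and hence}\qquad
\mu\ge r-\frac{rD}\Lambda-\frac D{\sqrt{2\Lambda}}.
$$
By \eqref{eq:ascent}, $F(T(x))-F(x)\ge\mu^2/2\ge r\mu-r^2/2$. Inserting the bound on $\mu$ proves the lemma. $\Box$

\begin{lem}
\label{lem:two}
If $x_t$ and $x_{t+1}$ are good, then $I_t=[F_t-L,\,F_{t+2}+L]$ contains a face value.
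\end{lem}

{\sc Proof.}
Suppose not. Put $\Delta_0=F_{t+2}-F_t+6D$ and $\Delta_1=F_{t+2}-F_{t+1}+6D$. Apply Lemma~\ref{lem:gap} at $x_t$, with $\Lambda=6D$ and $\Delta=\Delta_0$. Since $\Delta_0\ge\Lambda$, this gives
$$
F_{t+1}-F_t\ge\Delta_0-\frac{3D\Delta_0}{6D}=\frac{\Delta_0}2.
$$
Hence $\Delta_1=\Delta_0-(F_{t+1}-F_t)\le F_{t+1}-F_t$. It follows that the interval $(F_{t+1}-a-\Delta_1,\,F_{t+1}+a+\Delta_1)$ lies in $I_t$. We may therefore apply Lemma~\ref{lem:gap} at $x_{t+1}$, with $\Lambda=\Delta=\Delta_1$. This gives
$$
F_{t+2}-F_{t+1}\ge\Delta_1-3D=F_{t+2}-F_{t+1}+3D,
$$
a contradiction. $\Box$

{\bf Step 4: Counting.}
Suppose that a number $c$ lies in $I_t$ for the long steps $t_1<\cdots<t_r$, where $r\ge3$. The sequence $F_t$ is nondecreasing, so $F_{t_3}\ge F_{t_1+2}\ge c-L$. Also $F_{t_r}\le c+L$. By \eqref{eq:ascent}, $(r-3)\epsilon^2/2\le2L$. So each number lies in $I_t$ for at most $3+4L/\epsilon^2$ long steps $t$.

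Let $\mathcal T$ be any finite set of long steps. Let $Z$ be the number of $t\in\mathcal T$ for which $I_t$ contains a face value. By Step 1, $Z\le B(3+4L/\epsilon^2)$ almost surely. The path is not random, so Lemmas~\ref{lem:good} and \ref{lem:two} give $\E Z\ge|\mathcal T|/2$. Therefore $|\mathcal T|\le B(6+8L/\epsilon^2)$. $\Box$

\section{Proof for Theorem~\ref{thm:lower}}
\label{app:lower}

{\sc Proof.}
By rescaling we may take $h=1$. Put
$$
k=\lceil d/2\rceil,\qquad m=\left\lfloor\frac{n-1}d\right\rfloor-1,\qquad M=m^k,\qquad N=\lfloor M/3\rfloor.
$$
Since $n\ge5d$, we have $m\ge n/d-2\ge\max\{3,n/2d\}$. Hence $N\ge M/5\ge\frac15(n/2d)^k$, and it suffices to produce $N$ consecutive long steps. Steps 1--3 do this in $\R^{2k-1}$ with $n_0=k(m+1)$ observations.

{\bf Step 1: A parabola from few affine functions.}
Write a point of $\R^{2k-1}$ as $p=(s,y)$, where $y=(u,v)$ and $u,v\in\R^{k-1}$. If $k=1$, there is no $y$. Set $u_k=s$ and $v_k=0$, and define
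$$
P_0\equiv0,\qquad P_j(c)=c^2-2u_jc+v_j,\quad j=1,\ldots,k.
$$
For $c\in[0,m^j]$, let $\sigma_j(c)$ be the distance from $c$ to the nearest even multiple of $m^{j-1}$. The map $\sigma_j$ is $1$-Lipschitz, sends $[0,m^j]$ onto $[0,m^{j-1}]$, and sends integers to integers. Between consecutive multiples of $m^{j-1}$ it is affine with slope $\pm1$. Define $n_0$ affine functions of $p$ by
\begin{equation}
\alpha_{j,r}(p)=k\left\{P_{j-1}\big(\sigma_j(rm^{j-1})\big)-P_j(rm^{j-1})\right\},\qquad1\le j\le k,\quad0\le r\le m.
\label{eq:alpha}
\end{equation}

\begin{lem}
\label{lem:fold}
Let $\alpha=\max_{j,r}\alpha_{j,r}$.
\begin{itemize}
\item[(i)] For $s\in[0,M]$, we have $s^2-\frac14\le\inf_y\alpha(s,y)\le s^2$.
\item[(ii)] The gradients of the $\alpha_{j,r}$ affinely span $\R^{2k-1}$.
\item[(iii)] For each $s$, $\alpha(s,y)\to\infty$ as $\norm y\to\infty$.
\end{itemize}
\end{lem}

{\sc Proof.}
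(i) For every integer $c\in[0,m^j]$,
\begin{equation}
P_{j-1}(\sigma_j(c))-P_j(c)\le\alpha(p)/k.
\label{eq:interp}
\end{equation}
This holds by definition when $c$ is a multiple of $m^{j-1}$, which covers $j=1$. For $j\ge2$, the left side is affine in $c$ between consecutive multiples, because the terms in $c^2$ cancel. So \eqref{eq:interp} holds in general.

Let $c_k$ be an integer nearest to $s$, and put $c_{j-1}=\sigma_j(c_j)$. Adding \eqref{eq:interp} at $c=c_j$ over $j=1,\ldots,k$ gives
$$
\alpha(p)\ge-P_k(c_k)=s^2-(s-c_k)^2\ge s^2-\tfrac14.
$$
For the upper bound, choose $u_{j-1}=\sigma_j(u_j)$ for $j=k,\ldots,2$, and $v_j=u_j^2-js^2/k$. This agrees with $v_k=0$, and it gives $P_j(c)=(c-u_j)^2-js^2/k$ for $j\ge1$. Thus $\alpha_{1,r}=s^2-k(r-u_1)^2\le s^2$. For $j\ge2$ and $c=rm^{j-1}$,
$$
\alpha_{j,r}=s^2+k\left\{(\sigma_j(c)-\sigma_j(u_j))^2-(c-u_j)^2\right\}\le s^2.
$$

(ii) The linear part $\alpha^0_{j,r}$ of $\alpha_{j,r}$ is obtained from \eqref{eq:alpha} by replacing $P_j$ with $Q_j$, where $Q_0\equiv0$ and $Q_j(c)=v_j-2u_jc$. Suppose that all the $\alpha^0_{j,r}(p)$ equal the same number $k\gamma$. Induction on $j$ gives $Q_j\equiv-j\gamma$. Since $Q_k(0)=0$, we get $\gamma=0$, and then $p=0$. So no affine hyperplane contains all the gradients.

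(iii) Suppose that $s=0$ and that all $\alpha^0_{j,r}(p)\le0$. Then $Q_j\ge Q_{j-1}\circ\sigma_j$ at the multiples of $m^{j-1}$. By interpolation this holds on all of $[0,m^j]$. Upward induction from $Q_0\equiv0$ gives $Q_j\ge0$ on $[0,m^j]$. Downward induction from $Q_k\equiv0$ gives $Q_j\le0$ there, because the maps $\sigma_j$ are onto. Hence $y=0$. By compactness of the unit sphere, $\max_{j,r}\alpha^0_{j,r}(0,y)\ge\delta\norm y$ for some $\delta>0$. This proves (iii). $\Box$

{\bf Step 2: A slow iteration on the line.}
Fix $\lambda>\epsilon$ with $\lambda^2\ge3\log n_0$. Put
\begin{equation}
\Psi(s,y)=\log\sum_{j,r}\exp\left\{\frac{\lambda^2}2\alpha_{j,r}(s/\lambda,y)+2\lambda s\right\},\qquad\phi(s)=\min_y\Psi(s,y).
\label{eq:Psi}
\end{equation}
The Hessian of $\Psi$ is the covariance matrix of the gradients of the exponents under strictly positive weights. By Lemma~\ref{lem:fold}(ii), it is positive definite. By (iii), the minimum in \eqref{eq:Psi} is attained. The minimizer $y(s)$ is unique, and it is smooth by the implicit function theorem. So $\phi$ is smooth and convex, and
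$$
\nabla\Psi(s,y(s))=(\phi'(s),0).
$$
The function $\Psi$ exceeds its largest exponent by an amount between $0$ and $\log n_0\le3\lambda^2/8$. Hence (i) gives
$$
-\frac{\lambda^2}8\le\phi(s)-\frac{s^2}2-2\lambda s\le\frac{3\lambda^2}8,\qquad0\le s\le\lambda M.
$$
By convexity, $\phi'(s)$ lies between $\{\phi(s)-\phi(s-\lambda)\}/\lambda$ and $\{\phi(s+\lambda)-\phi(s)\}/\lambda$. Therefore
$$
s+\lambda\le\phi'(s)\le s+3\lambda,\qquad\lambda\le s\le\lambda(M-1).
$$
Let $s_0=\lambda$ and $s_{t+1}=\phi'(s_t)$. By induction, for $t<N$ we have $\lambda\le s_t\le\lambda(1+3t)\le\lambda(M-1)$ and $s_{t+1}-s_t\ge\lambda$. Put $p_t=(s_t,y(s_t))$ and $\Pi=\mathrm{diag}(1,0,\ldots,0)$. Then
\begin{equation}
\nabla\Psi(p_t)=\Pi p_{t+1},\qquad t=0,\ldots,N-1.
\label{eq:limit}
\end{equation}

{\bf Step 3: From the line to a mean shift path.}
Write $\Psi(p)=\log\sum_{i=1}^{n_0}\exp(b_i+\ip{\xi_i}p)$. For other vectors $\tilde\xi_i$, let $\tilde\Psi$ be the same expression with $\tilde\xi_i$ in place of $\xi_i$. For a square matrix $W$, consider the equations
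\begin{equation}
\nabla\tilde\Psi(\tilde p_t)=W\tilde p_{t+1},\quad t=0,\ldots,N-1,\qquad\tilde p_N=p_N,
\label{eq:system}
\end{equation}
in the unknowns $\tilde p_0,\ldots,\tilde p_{N-1}$. By \eqref{eq:limit}, the points $p_t$ solve them when $\tilde\xi=\xi$ and $W=\Pi$. At this solution the Jacobian in the unknowns is block triangular, with the invertible diagonal blocks $\nabla\nabla\Psi(p_t)$. By the implicit function theorem, for all $(\tilde\xi,W)$ close enough to $(\xi,\Pi)$ there is a solution whose first coordinates satisfy
\begin{equation}
\tilde s_0<2\lambda,\qquad\tilde s_{t+1}-\tilde s_t>\epsilon,\quad t=0,\ldots,N-1.
\label{eq:open}
\end{equation}

Suppose that $W=(\Gamma^T\Gamma)^{-1}$, where $\Gamma$ is invertible and block diagonal with first block equal to the scalar $1$. Define the data by
$$
X_i=\Gamma\tilde\xi_i,\qquad\log Y_i=b_i+\tfrac12\norm{X_i}^2.
$$
Then $\pi_i(x)$ is proportional to $\exp(b_i+\ip{\tilde\xi_i}{\Gamma^Tx})$, so that $T(x)=\Gamma\nabla\tilde\Psi(\Gamma^Tx)$. By \eqref{eq:system}, the points $x_t=(\Gamma^T)^{-1}\tilde p_t$ satisfy $T(x_t)=x_{t+1}$. The first coordinate of $x_t$ is $\tilde s_t$. So by \eqref{eq:open} these $N$ steps are long.

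It remains to choose $\Gamma$ and $\tilde\xi$. For $k=1$, take $\Gamma=1$ and $\tilde\xi=\xi$.

For $k\ge2$ we can also make the marks equal. Split $\xi_i=(\xi_i^s,\xi_i^u,\xi_i^v)$ according to the coordinates $(s,u,v)$. If $i$ corresponds to $(j,r)$, then \eqref{eq:alpha} gives
$$
\xi_i^v=\tfrac12k\lambda^2(e_{j-1}-e_j),
$$
where $e_1,\ldots,e_{k-1}$ is the standard basis of $\R^{k-1}$ and $e_0=e_k=0$. These $k$ vectors span $\R^{k-1}$ and sum to zero. So do the vertices of a regular simplex inscribed in the unit sphere. Hence some invertible matrix $A$ has $\norm{A\xi_i^v}=1$ for all $i$. For large $R$, take
$$
\Gamma=\mathrm{diag}(1,\,R\,\mathbf I_{k-1},\,R^2A),\qquad\tilde\xi_i=(\xi_i^s,\,\xi_i^u,\,\omega_i\xi_i^v),
$$
where
$$
\omega_i=\left(1-\frac{2b_i+(\xi_i^s)^2+R^2\norm{\xi_i^u}^2}{R^4}\right)^{1/2}.
$$
As $R\to\infty$, we have $\tilde\xi\to\xi$ and $(\Gamma^T\Gamma)^{-1}\to\Pi$. So \eqref{eq:open} holds for large $R$. By the choice of $\omega_i$, $\log Y_i=R^4/2$ for every $i$.

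The coefficient of $s$ in each $\alpha_{j,r}$ is nonnegative, so $\xi_i^s\ge2\lambda$. Together with \eqref{eq:open}, this shows for every $k\ge1$ that
\begin{equation}
\text{the first coordinate of $x_0$ is smaller than that of every observation.}
\label{eq:left}
\end{equation}

{\bf Step 4: Dimension, sample size and starting point.}
If $d$ is odd, then $2k-1=d$. If $d\ge4$ is even, append a zero coordinate to all points. If $d=2$, take the example on the line and rescale its marks to be less than $1$. Replace each $(X_i,Y_i)$ by the two locations $(X_i,\pm\sqrt{-2\log Y_i})$, each with mark $1$. The new map sends $(x,0)$ to $(T(x),0)$.

In every case we now have at most $d(m+1)\le n-1$ observations in $\R^d$, and a path with $N$ long steps that satisfies \eqref{eq:left}. Rescale the marks so that the largest is $1$. If $d\ge2$, all of them are then $1$.

Let $e$ be the first coordinate vector of $\R^d$. We may add any fixed number of observations with mark $1$ at $(R'+1)e,(R'+2)e,\ldots$. As $R'\to\infty$, the resulting map converges to $T$ uniformly on compact sets. So for large $R'$ the first $N$ steps from $x_0$ remain long, and \eqref{eq:left} still holds. Filling the sample up to size $n$ proves (b).

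For (a), fill the sample up to size $n-1$, and add an observation $X_1=x_0$ with mark $\eta$. The resulting map $T_\eta$ converges uniformly on compact sets to the previous one as $\eta\to0$. Fix $\eta\le1$ so small that the first $N$ steps from $X_1$ are long. By continuity, the same is true for all starting points in a neighborhood $O$ of $X_1$.

By \eqref{eq:left}, $\pi_i(x-be)/\pi_1(x-be)\to0$ as $b\to\infty$ for each $i\ne1$, uniformly for $x$ in any given ball. So for large $b$, the translate of that ball by $-be$ is mapped into $O$ by one long step of $T_\eta$. All of its points are slow. $\Box$

\section{Proof for Theorem~\ref{thm:ridge}}
\label{app:ridge}

{\sc Proof.}
Write $X_0=(0,1)$, $X_\pm=(\pm1,2)$ and $x=(z,-w)$. With the given marks,
$$
\theta_\pm(x):=\frac{\pi_\pm(x)}{\pi_0(x)}=\exp\left(\frac{\pm z-w}{h^2}\right).
$$

{\bf Step 1: Expansion of the update.}
Both $T(x)-x$ and $\Sigma(x)$ are smooth functions of $x$ and $\theta=(\theta_+,\theta_-)$, and they depend on $h$ only through $\theta$. For the moment, treat $x$ and $\theta$ as independent variables. At $x=0$ and $\theta=0$, the matrix $\Sigma$ has eigenvalues $1$ and $0$. So in a fixed neighborhood of this point its largest eigenvalue is simple, and the step $T_R(x)-x$ is a smooth function $U(x,\theta)$.

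When $\theta=0$, the shift $X_0-x$ is itself a leading eigenvector. Hence $U(x,0)=0$. When $x=0$ and $\theta_-=0$,
$$
\Sigma=\frac1{1+\theta_+}\begin{pmatrix}\theta_+&2\theta_+\\2\theta_+&1+4\theta_+\end{pmatrix},\qquad
T(x)-x=\frac{(\theta_+,\,1+2\theta_+)}{1+\theta_+}.
$$
The second unit eigenvector is $(1,-2\theta_+)+O(\theta_+^2)$. Its inner product with the shift is $-\theta_++O(\theta_+^2)$. Thus $U=(-\theta_+,0)+O(\theta_+^2)$ there. By the symmetry $z\mapsto-z$ and Taylor's theorem,
\begin{equation}
U(x,\theta)=(\theta_--\theta_+,\,0)+O\big(\norm\theta(\norm x+\norm\theta)\big).
\label{eq:U}
\end{equation}

{\bf Step 2: One crossing.}
For $w>0$ put $\gamma_\pm(x)=\theta_\pm(x)/w$, and define the strips
$$
G_\pm=\{x:\ 2\epsilon h\le w\le4\epsilon h,\ \ 1\le\gamma_\pm(x)\le3\}.
$$
In what follows $h\to0$. Constants may depend on $\epsilon$, and all estimates are uniform over the strips. On $G_+$ we have $\theta_+=\gamma_+w\asymp h$, and so
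$$
z=w+h^2\log\theta_+=w+o(h),\qquad\theta_-=e^{-2w/h^2}/\theta_+=O(h^2).
$$
Thus $\norm x+\norm\theta=O(h)$, and \eqref{eq:U} applies. Writing $T_R(x)=(z',-w')$, we get
\begin{equation}
z'=z-\gamma_+(x)w+O(h^2),\qquad|w'-w|\le C_1h^2,
\label{eq:cross}
\end{equation}
for a constant $C_1>0$. The step has length at least $2\epsilon h-O(h^2)$, so it is long for small $h$. Furthermore,
$$
h^2\log\theta_-(T_R(x))=-z'-w'=(\gamma_+(x)-2)w+o(h).
$$
Since $w$ and $w'$ are of order $h$, it follows for small $h$ that
\begin{equation}
\gamma_-(T_R(x))<1\ \text{ if }\gamma_+(x)=1,\qquad\gamma_-(T_R(x))>3\ \text{ if }\gamma_+(x)=3.
\label{eq:ends}
\end{equation}
The mirror images of these statements hold on $G_-$.

{\bf Step 3: Repeated crossings.}
Let $N=\lfloor\epsilon/(C_1h)\rfloor$. Write $(G_t,\gamma_t)=(G_+,\gamma_+)$ for even $t$, and $(G_t,\gamma_t)=(G_-,\gamma_-)$ for odd $t$. Let $J_0$ be the segment $G_+\cap\{w=3\epsilon h\}$. We construct closed segments $J_0\supset J_1\supset\cdots\supset J_N$ with two properties:
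\begin{itemize}
\item the iterate $T_R^t$ maps $J_t$ continuously into $G_t$;
\item $\gamma_t\circ T_R^t$ takes the values $1$ and $3$ at the two ends of $J_t$.
\end{itemize}
The segment $J_0$ has both. Suppose that $J_0,\ldots,J_t$ have been constructed, with $t<N$. Then $T_R^{t+1}$ is continuous on $J_t$. By \eqref{eq:cross}, its $w$-coordinate differs from $3\epsilon h$ by at most $(t+1)C_1h^2\le\epsilon h$. By \eqref{eq:ends}, the continuous function $\gamma_{t+1}\circ T_R^{t+1}$ is below $1$ at one end of $J_t$ and above $3$ at the other. Hence there is a closed subsegment $J_{t+1}$ on which it stays in $[1,3]$ and has the end values $1$ and $3$. This completes the induction.

A path that starts in $J_N$ has $x_t\in G_t$ for all $t\le N$. By Steps 1 and 2, its first $N$ steps are long and the largest eigenvalue is simple at each of them. The theorem follows with $c=\epsilon/C_1$. $\Box$

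\end{document}
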